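\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\t}{^{\mbox{\tiny\sf T}}}

\begin{document}

\title{Inverse-Distance Attraction Makes Stable Ordering-Flexible Formations on Surfaces Compact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordering-flexible surface navigation, $N$ robots are attracted to a moving target and repel their neighbors in a plane of virtual coordinates. No pattern is prescribed, so the room that the team will need is not known in advance. We show that it depends on the attraction law. If the attraction decays like the inverse distance, then every stable formation has radius $O(\sqrt N)$, the least possible order, and almost every trajectory converges to such a formation. This holds for every fixed gain and every finite-range, piecewise analytic repulsive barrier with a locally Lipschitz derivative. The robots must know the target, but not $N$. The customary linear attraction has no such guarantee. If the sensing range is below $\sqrt3$ times the safe range, then for every fixed gain some barrier traps an open set of trajectories at a radius nearly proportional to $N$, for infinitely many $N$. For linear attraction with the inverse-square barrier of Hu et al., we prove that stable formations have radius $O(N^{3/4})$ at fixed gain and $O(\sqrt N)$ at gain of order $1/N$.
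\end{abstract}

\section{Introduction}
Guiding vector fields with virtual coordinates steer a robot to a parameterized path from any initial position \cite{yao}. Hu, Zhang, Yao, Sun and Cao \cite{hu} carried the method over to teams on surfaces. In their coordinated guiding vector field (CGVF), the two virtual coordinates of each robot are pulled linearly toward those of a target and are pushed away from those of nearby robots by a barrier, as in \cite{chen}. The robots find their own ordering and their own pattern.

The price of this freedom is that the size of the pattern is unknown. Assumption~3 of \cite{hu} asks for a surface large enough to hold the formation, without saying how large that is. The question matters for safety. On a closed surface, a long formation can wrap around, and robots with distant virtual coordinates can then occupy the same place.

Existing tools do not answer it. Energy estimates give a cohesion radius that depends on the initial state \cite{os}. The ultimate bounds for attraction--repulsion swarms in \cite{gp} use repulsions that are bounded, or singular only at zero distance. The size of \emph{global} minimizers has been studied for hard disks \cite{gs} and for pair energies \cite{cp}, but a feedback law can stop at any \emph{local} minimizer. Olfati-Saber \cite{os} singled out the geometry of local minimizers as a missing step in the analysis of flocking. Work on jamming gives reason for caution, since hard particles can be locally jammed \cite{kahle}, and even mechanically stable \cite{dc}, at arbitrarily low density. For a barrier at positive distance, we know of no earlier bound on all stable formations that improves on the trivial radius $O(N)$.

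This note gives such bounds. Its contributions are as follows.
\begin{enumerate}
\item We replace the linear attraction in the CGVF by one that decays like the inverse distance. For every fixed gain and every barrier satisfying Assumption~\ref{as:alpha} below, all stable formations have radius $O(\sqrt N)$ and have no long thin parts. When the target is known, almost every trajectory converges to one of them (Theorem~\ref{th:main}).
\item For the linear attraction and the specific barrier of \cite{hu}, we bound the radius of all stable formations at every gain. The bound is $O(N^{3/4})$ at fixed gain and $O(\sqrt N)$ at gain of order $1/N$ (Theorem~\ref{th:lin}).
\item For short sensing ranges, we show that linear attraction cannot match the first result. At any fixed gain, a suitable barrier gives stable formations of nearly linear radius for infinitely many $N$ (Theorem~\ref{th:low}).
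\end{enumerate}

The proofs treat a formation as a structure under compression. A loaded robot that is not braced sideways buckles, so stability bounds the bracing from below. The destabilizing effect of compression is well known in the physics of jamming \cite{wyart}. Force balance bounds the total bracing from above, through a discrete form of Serre's determinant inequality \cite{serre,serre2}. An iteration in the manner of Moser \cite{moser} then locates the outermost robot.

Section II states the problem, Section III treats inverse-distance attraction, Section IV treats linear attraction, and Section V concludes.

{\it Notations:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For planar vectors, $a\times b=\det(a,b)$. We write $t_+=\max\{t,0\}$.

\section{Preliminaries}

\subsection{CGVF with a General Attraction}
Let $f:\mathbb R^2\to\mathbb R^n$ parameterize the surface. Robot $i\in\{1,\dots,N\}$ is a single integrator with position $x_i\in\mathbb R^n$ and virtual coordinates $\Omega_i\in\mathbb R^2$. The virtual coordinates $\Omega^*$ of the target move with constant velocity $\nu$. Put
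\begin{gather*}
\Phi_i=x_i-f(\Omega_i),\quad J_i=Df(\Omega_i),\quad z_i=\Omega_i-\Omega^*,\\
s_{ik}=|z_i-z_k|,\quad e_{ik}=\frac{z_i-z_k}{s_{ik}},\quad \alpha_{ik}=\alpha(s_{ik}),
\end{gather*}
where $\alpha$ is the repulsion. For a positive diagonal matrix $K$ and an attraction potential $U$, the closed loop is
\begin{equation}\label{law}
\begin{aligned}
\dot x_i&=J_i\nu-K\Phi_i,\\
\dot\Omega_i&=\nu+J_i\t K\Phi_i-\nabla U(z_i)+\sum_{k\ne i}\alpha_{ik}e_{ik}.
\end{aligned}
\end{equation}
We consider two attractions, each with a gain $c>0$:
\begin{align}
U(z)&=\frac c2|z|^2,&\nabla U&=cz,\label{lin}\\
U(z)&=\frac c2\log\Big(1+\frac{|z|^2}{R^2}\Big),&\nabla U&=\frac{cz}{R^2+|z|^2}.\label{log}
\end{align}
Here $R$ is the sensing range. The choice \eqref{lin} is the CGVF of \cite{hu} with common gains and a known target. The repulsion used there, with safe range $r<R$, is
\begin{equation}\label{ex}
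\alpha(s)=\frac{(R-s)_+^2}{(s-r)^2}.
\end{equation}

\subsection{Stable Formations}
A \emph{formation} is a vector $z=(z_1,\dots,z_N)$ with $s_{ik}>r$ for all $i\neq k$. Its radius is $L(z)=\max_i|z_i|$ and its energy is
\[
E(z)=\sum_iU(z_i)+\sum_{i<k}W(s_{ik}),\qquad W(s)=\int_s^\infty\alpha .
\]

\begin{definition}
A formation is an \emph{equilibrium} if $\nabla E(z)=0$. It is \emph{stable} if, in addition, $\nabla^2E(z)$ is positive semidefinite.
\end{definition}

In particular, every local minimizer of $E$ is stable. With $F_i=\nabla U(z_i)$, the first condition is the force balance
\begin{equation}\label{bal}
\sum_{k\neq i}\alpha_{ik}e_{ik}=F_i .
\end{equation}
The second says that, for all $v_1,\dots,v_N\in\mathbb R^2$ and $v_{ik}=v_i-v_k$,
\begin{multline}\label{hess}
\sum_{i<k}\frac{\alpha_{ik}}{s_{ik}}(e_{ik}\times v_{ik})^2\le\sum_iv_i\t\nabla^2U(z_i)v_i\\
-\sum_{i<k}\alpha'(s_{ik})(e_{ik}\cdot v_{ik})^2 .
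\end{multline}
A pair with $s_{ik}<R$ is a \emph{link}. By comparing areas, each robot has at most $\Delta=(1+2R/r)^2$ links.

\subsection{Assumptions}
The following are in force throughout.

\begin{assumption}\label{as:f}
The map $f$ is $C^2$ with bounded first and second derivatives. Each robot knows $\Omega^*$, and $s_{ik}(0)>r$ for all $i\ne k$.
\end{assumption}

\begin{assumption}\label{as:alpha}
The repulsion $\alpha:(r,\infty)\to[0,\infty)$ vanishes on $[R,\infty)$, where $0<r<R$. It is a barrier: $\alpha(s)\to\infty$ and $W(s)\to\infty$ as $s\downarrow r$. On each compact interval, $\alpha'$ is Lipschitz and $\alpha$ consists of finitely many pieces, each analytic on a neighborhood of its closed subinterval.
\end{assumption}

The function \eqref{ex} satisfies Assumption~\ref{as:alpha}. Neither monotonicity nor a particular rate of blow-up is required. Analyticity is used only to show that trajectories have limits.

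\subsection{Problem Formulation}
Every equilibrium satisfies
\begin{equation}\label{triv}
\tfrac r2(\sqrt N-1)\le L(z)\le NR .
\end{equation}
The lower bound compares areas and holds for any formation. For the upper bound, sum \eqref{bal} over a connected component of the link graph. This gives $\sum F_i=0$, so the convex hull of the component contains the origin.

The upper bound has the right order for equilibria. Indeed, minimizing $E$ over formations on a line through the origin gives an equilibrium of radius at least $(N-1)r/2$. Any better guarantee must therefore exclude some initial states.

{\bf Problem 1:} Find an attraction, independent of $N$, for which almost every solution of \eqref{law} converges to the surface, moves with the target, and settles in a formation of radius $O(\sqrt N)$.

\section{Main Technical Result}
We show that \eqref{log} solves Problem~1. Define the \emph{load} and the \emph{bracing} of robot $i$ by
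\[
P_i=\sum_{k\ne i}\alpha_{ik},\qquad
D_i=\max_{k,l\ne i}\alpha_{ik}\alpha_{il}\,|e_{ik}\times e_{il}| .
\]
In this section, $C$ denotes positive constants that depend only on $\alpha,r,R$ and $c$, unless stated otherwise.

Multiplying \eqref{bal} by $z_i$ and summing gives $\sum_{i<k}\alpha_{ik}s_{ik}=\sum_iz_i\cdot F_i$. Under \eqref{log} we have $z_i\cdot F_i\le c$. Also, the $j$-th robot in order of distance from the origin has $|z_i|\ge r(\sqrt j-1)/2$. Every equilibrium under \eqref{log} therefore satisfies
\begin{equation}\label{basic}
\sum_iP_i\le CN,\qquad \sum_i|F_i|\le C\sqrt N .
\end{equation}
This is the reason for choosing \eqref{log}: the mean load stays of order one, whatever the size and shape of the team.

The proof has four steps. Step 1 reduces the dynamics to stable formations. Step 2 bounds the bracing from below, Step~3 bounds it from above, and Step 4 combines the two bounds.

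\subsection{Convergence to a Stable Formation}

\begin{lemma}\label{le:conv}
Under \eqref{lin} or \eqref{log}, every solution of \eqref{law} exists for all $t\ge0$ and keeps $s_{ik}>r$. The function $V=\frac12\sum_i\Phi_i\t K\Phi_i+E(z)$ is nonincreasing. Moreover, $\Phi_i\to0$, $\dot\Omega_i\to\nu$, and $z(t)$ converges to an equilibrium. For almost every initial state, this equilibrium is stable.
\end{lemma}

\begin{proof}
In the variables $\zeta=(\Phi,z)$, with $J=\operatorname{diag}(J_i)$, the closed loop reads
\[
\dot\zeta=-\mathcal M(t,z)\nabla V(\zeta),\qquad
\mathcal M=\begin{bmatrix}I&-J\\0&I\end{bmatrix}\begin{bmatrix}I&-J\\0&I\end{bmatrix}\t .
\]
By Assumption~\ref{as:f}, $\mathcal M$ is bounded, is Lipschitz in $z$ uniformly in $t$, and satisfies $\mathcal M\succeq\mu I$ for some $\mu>0$. Thus $\dot V\le-\mu|\nabla V|^2$ and $|\dot\zeta|=O(|\nabla V|)$. The sublevel sets of $V$ are compact subsets of $\{s_{ik}>r\}$, so solutions are global.

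The function $V$ is $C^2$ and locally subanalytic, and hence satisfies the \L ojasiewicz inequality \cite{bdl}. Near a limit point $\bar\zeta$, it bounds $|\nabla V|$ below by a multiple of $|V-V(\bar\zeta)|^\theta$ for some $\theta<1$. There $|\dot\zeta|$ is at most a multiple of $-\frac d{dt}(V-V(\bar\zeta))^{1-\theta}$. So the trajectory has finite length and converges to $\bar\zeta$. Since $\int|\nabla V|^2dt<\infty$, the limit is critical. This proves all claims but the last.

Let $\bar\zeta$ be a critical point at which $H=\nabla^2V$ has a negative eigenvalue. Let $-\lambda$ be the negative eigenvalue closest to zero. Suppose that two solutions remain in a small closed ball around $\bar\zeta$ for all $t\ge T$. Their difference $y$ satisfies
\[
|\dot y+\mathcal MHy|\le\epsilon'|y|,
\]
where $\mathcal M$ is evaluated along one of them and $\epsilon'\to0$ with the radius of the ball. Put $q=y\t Hy+\epsilon|y|^2$, with $0<\epsilon<\lambda$. If $q\le0$, then $|Hy|^2\ge\lambda\epsilon|y|^2$, and therefore
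\[
\dot q\le-2\mu|Hy|^2+O\big(\epsilon|y||Hy|+\epsilon'|y|^2\big)\le-\mu\lambda\epsilon|y|^2 ,
\]
provided that first $\epsilon$ and then $\epsilon'$ are chosen small. Since $|q|=O(|y|^2)$, a negative value of $q(T)$ would force $q\to-\infty$. This is impossible in the ball.

Hence the closed set of states at time $T$ whose solutions remain in the ball meets each line parallel to an eigenvector for $-\lambda$ at most once. By Fubini's theorem it is null. So is its preimage at time $0$, because the flow maps are locally bi-Lipschitz. The interiors of countably many such balls cover all these critical points, and it suffices to consider integer $T$.
\end{proof}

\subsection{Stability Forces Bracing}
Write $\Psi(P)=\min\{P^3,P^{5/3}\}$.

\begin{lemma}\label{le:brace}
Let $z$ be stable.
\begin{enumerate}
\item[(a)] Suppose $P_i\ge2R\Delta\|\nabla^2U(z_i)\|$. If $\alpha_{ik}\le B$ for all $k$, then $D_i\ge P_i^3/C_B$, where $C_B$ also depends on $B$. For the barrier \eqref{ex}, with no bound on the forces, $D_i\ge\Psi(P_i)/C$, where $C$ depends only on $r$ and $R$.
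\item[(b)] Under \eqref{log}, for each $A\ge1$ there is $B(A)$, independent of $N$ and $z$, such that $\alpha_{ik}>B(A)$ implies $D_i+D_k\ge A\alpha_{ik}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{gl}
|\alpha'(s)|\le C_B\sqrt{\alpha(s)}\quad\text{whenever }\alpha(s)\le B .
\end{equation}
Such $s$ satisfy $s\ge r+2\eta$ for some $\eta>0$. Hence $0\le\alpha(s+t)\le\alpha(s)+\alpha'(s)t+C_Bt^2$ for $|t|\le\eta$. If $\alpha(s)>0$, take $t=\pm\eta\sqrt{\alpha(s)/B}$. If $\alpha(s)=0$, then $\alpha'(s)=0$. This proves \eqref{gl}. For \eqref{ex}, direct computation gives $|\alpha'|=2\sqrt\alpha(1+\sqrt\alpha)^2/(R-r)$.

(a) Assume $P_i>0$, and let $ik$ be the link of $i$ with the largest force, so that $\alpha_{ik}\ge P_i/\Delta$. In \eqref{hess}, move robot $i$ alone, by a unit vector $v\perp e_{ik}$. For any link $il$, the number $\tau_l=|e_{il}\cdot v|=|e_{il}\times e_{ik}|\le1$ satisfies
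\[
\alpha_{il}\tau_l\le Q:=\Delta D_i/P_i .
\]
Keeping only the link $ik$ on the left of \eqref{hess}, and using the hypothesis on $P_i$, we obtain
\[
\frac{P_i}{2R\Delta}\le\sum_l|\alpha'(s_{il})|\,\tau_l^2 .
\]
The right side is at most $C_BQ^{1/2}$ in the first case and $C(Q^{1/2}+Q^{3/2})$ in the second. Solving for $Q$ gives both claims.

(b) Fix $\alpha_0>\max\{3A,\sup_{s\ge1.1r}\alpha(s)\}$, and call a link \emph{strong} if its force is at least $\alpha_0$. Strong links have lengths in $(r,1.1r)$. By the law of cosines, two strong links at one robot make an angle greater than $54^\circ$. Take $B(A)\ge\alpha_0$, so that $ik$ is strong.

Suppose that $i$ has two more strong links. They cannot both lie within $27^\circ$ of the direction opposite to $ik$. One of them, $il$, thus has $|e_{ik}\times e_{il}|\ge\sin27^\circ>1/3$, and $D_i\ge A\alpha_{ik}$. The same applies to $k$.

Otherwise each of $i$ and $k$ has at most one more strong link. In the rest of the proof, $C$ also depends on $A$. The attraction and the forces on the other links are bounded. If $B(A)$ is large, \eqref{bal} therefore shows that these further strong links $ii'$ and $kk'$ exist and carry forces at least $\alpha_{ik}-C$. The three linear equations
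\[
v_i\cdot e_{ii'}=0,\qquad v_k\cdot e_{kk'}=0,\qquad (v_i-v_k)\cdot e_{ik}=0
\]
have a solution with $|v_i|^2+|v_k|^2=1$. Use it in \eqref{hess}, keeping all other robots fixed. No strong link contributes to the right side, which is at most $C$ by \eqref{gl}. The links $ii'$ and $kk'$ contribute at least $(\alpha_{ik}-C)/R$ to the left side. This is a contradiction if $B(A)$ is large.
\end{proof}

\subsection{Force Balance Limits Bracing}
The next lemma is a planar network version of Serre's inequality for positive tensor fields \cite{serre}; see \cite{serre2} for tensors carried by graphs. As in \cite{serre}, the proof uses optimal transport.

\begin{lemma}\label{le:det}
Let $z_1,\dots,z_N\in\mathbb R^2$ be distinct and let $a_{ik}=a_{ki}\ge0$. Put $G_i=\sum_ka_{ik}e_{ik}$ and $d_i=\max_{k,l}a_{ik}a_{il}|e_{ik}\times e_{il}|$. Then
\[
\pi\sum_id_i\le\Big(\sum_i|G_i|\Big)^2 .
\]
\end{lemma}

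\begin{proof}
Assume $d=\sum_id_i>0$. The numbers $m_i=\frac\pi2(d_i/d+1/N)$ are positive and sum to $\pi$. By the existence of power diagrams with prescribed areas \cite{aha}, there are $u_1,\dots,u_N\in\mathbb R$ such that each cell
\[
\mathcal C_i=\{\xi:\ |\xi|\le1,\ \ \xi\cdot z_i-u_i\ge\xi\cdot z_k-u_k\ \text{for all }k\}
\]
has area $m_i$. On $\mathcal C_i$, the affine functions
\[
g_{ik}(\xi)=a_{ik}\Big(\frac{u_k-u_i}{s_{ik}}+\xi\cdot e_{ik}\Big)
\]
are nonnegative, and their sum over $k$ is at most
\[
\Gamma_i:=\sum_ka_{ik}\frac{u_k-u_i}{s_{ik}}+|G_i| .
\]
In particular $\Gamma_i\ge0$. By the symmetry of $a_{ik}$, we have $\sum_i\Gamma_i=\sum_i|G_i|$.

If $d_i>0$ is attained at $k,l$, the map $(g_{ik},g_{il})$ multiplies areas by $d_i$ and sends $\mathcal C_i$ into a triangle of area $\Gamma_i^2/2$. Hence $\Gamma_i\ge\sqrt{2m_id_i}\ge d_i\sqrt{\pi/d}$. Summing over $i$ proves the lemma.
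\end{proof}

\subsection{Iteration on Moments}
Fix $\epsilon\in(0,1]$ and a stable formation under \eqref{log}. A \emph{weight} is a function $\rho:\mathbb R^2\to[1,\infty)$ with three properties, where $\rho_i=\rho(z_i)$:
\begin{itemize}
\item $\rho=1$ on the disk of radius $\epsilon\sqrt N$ about the origin;
\item $\rho$ has Lipschitz constant at most $1/(\epsilon\sqrt N)$;
\item $|z_i|\le\epsilon^{-1}\sqrt N\rho_i$ for every robot.
\end{itemize}
Its moments are
\[
M_b=\frac1N\sum_i(1+P_i)\rho_i^b\ \ge1,\qquad b\ge0 .
\]

\begin{lemma}\label{le:moser}
For every $b\ge0$, every weight, and all $N$ larger than a number depending only on $b,\epsilon,\alpha,r,R,c$,
\begin{equation}\label{rev}
\log\max_i\rho_i\le\frac{2\big(\log M_b+C_\epsilon\log(b+2)\big)}{b+2},
\end{equation}
where $C_\epsilon$ does not depend on $b$.
\end{lemma}

\begin{proof}
Here constants may depend on $\epsilon$, but not on $b$, and $N$ is large. We first prove
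\begin{equation}\label{rec}
M_b\le Cb^5M_{b/2-1}^2\qquad\text{for }2\le b\le N^{1/4}.
\end{equation}
On a link we have $|\rho_i-\rho_k|\le C/\sqrt N$. For $1\le p\le N^{1/4}$ it follows that
\begin{equation}\label{nb}
\rho_k^p\le C\rho_i^p,\qquad |\rho_i^p-\rho_k^p|\le\frac{Cp}{\sqrt N}\,\rho_i^{p-1}.
\end{equation}
Write $S=\sum_iP_i\rho_i^b$ and $T=\sum_i\rho_i^b$.

{\it Distant robots create load.} Multiply \eqref{bal} by $\rho_i^bz_i$ and sum. By \eqref{nb} and the third property of a weight,
\[
\sum_i\rho_i^b\,z_i\cdot F_i=\sum_{i<k}\alpha_{ik}\,e_{ik}\cdot(\rho_i^bz_i-\rho_k^bz_k)\le CbS .
\]
Every term on the left is nonnegative, and $z_i\cdot F_i\ge c/2$ when $\rho_i>1$. So, for some $C_1\ge1$,
\begin{equation}\label{T}
T\le N+C_1bS .
\end{equation}

{\it Load requires bracing.} Let $B=B(1)$ be given by Lemma~\ref{le:brace}(b). We divide the terms of $S$ into four groups.
\begin{itemize}
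\item Robots with $\rho_i=1$ contribute at most $CN$, by \eqref{basic}.
\item Robots with $P_i\le1/(2C_1b)$ contribute at most $N+S/2$, by \eqref{T}.
\item Any other robot has $\|\nabla^2U(z_i)\|\le C/N$ and $P_i>1/(2C_1b)$, so it meets the hypothesis of Lemma~\ref{le:brace}(a). If all its forces are at most $B$, then $P_i\le CD_i/P_i^2\le Cb^2D_i$.
\item If its largest force $\alpha_{ik}$ exceeds $B$, then $P_i\le\Delta(D_i+D_k)$ by Lemma~\ref{le:brace}(b). Each $k$ occurs here at most $\Delta$ times.
\end{itemize}
Using \eqref{nb} for the last group, we obtain
\begin{equation}\label{S}
S\le CN+Cb^2\sum_iD_i\rho_i^b .
\end{equation}

{\it Bracing is limited by a lower moment.} Apply Lemma~\ref{le:det} with $a_{ik}=\min\{\rho_i,\rho_k\}^{b/2}\alpha_{ik}$. By \eqref{bal} and \eqref{nb}, we have $d_i\ge D_i\rho_i^b/C$ and
\[
|G_i|\le\rho_i^{b/2}|F_i|+\frac{Cb}{\sqrt N}P_i\rho_i^{b/2-1}.
\]
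If $\rho_i>1$, then $\rho_i\le2|z_i|/(\epsilon\sqrt N)$, so $\rho_i|F_i|\le C/\sqrt N$. The remaining $|F_i|$ sum to at most $C\sqrt N$, by \eqref{basic}. Hence $\sum_i|G_i|\le Cb\sqrt N M_{b/2-1}$, and
\begin{equation}\label{D}
\sum_iD_i\rho_i^b\le Cb^2NM_{b/2-1}^2 .
\end{equation}
Since $NM_b=S+T$, the inequalities \eqref{T}--\eqref{D} give \eqref{rec}.

Now fix $b\ge0$ and define $b_j+2=2^j(b+2)$, so that $b_j/2-1=b_{j-1}$. As long as $b_j\le N^{1/4}$, iterating \eqref{rec} gives
\begin{align*}
\frac{\log M_{b_j}}{b_j+2}&\le\frac{\log M_b}{b+2}+\sum_{l\ge1}\frac{\log(Cb_l^5)}{b_l+2}\\
&\le X:=\frac{\log M_b+C_\epsilon\log(b+2)}{b+2},
\end{align*}
where we may take $C_\epsilon\ge1$. Choose $j$ with $N^{1/4}/3\le b_j\le N^{1/4}$. Then
\[
b_j\log\max_i\rho_i\le\log(NM_{b_j})\le\log N+(b_j+2)X .
\]
Since $X\ge(\log2)/(b+2)$, the right side is at most $2b_jX$ for large $N$.
\end{proof}

\subsection{Compact Ordering-Flexible Surface Navigation}

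\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f} and \ref{as:alpha} hold, and use the attraction \eqref{log} with any gain $c>0$. For almost every initial state, the solution of \eqref{law} satisfies $\Phi_i\to0$ and $\dot\Omega_i\to\nu$, and $z(t)$ converges to a stable formation. Every stable formation has the following properties, with constants independent of $N$ and of the surface.
\begin{enumerate}
\item[(i)] $L(z)\le C\sqrt N$.
\item[(ii)] For each $\epsilon>0$ there is $\delta>0$ such that, whenever $|z_j|\ge2\epsilon\sqrt N$, at least $\delta N$ of the points $z_i$ lie within distance $\epsilon\sqrt N$ of $z_j$.
\item[(iii)] For the barrier \eqref{ex}, every point on a segment from the origin to some $z_j$ lies within distance $CN^{1/3}$ of some $z_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{le:conv}. For bounded $N$, (i)--(iii) follow from \eqref{triv} by adjusting the constants, so let $N$ be large.

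(i) The function $\rho(y)=\max\{1,|y|/\sqrt N\}$ is a weight with $\epsilon=1$. By \eqref{basic}, $M_0\le C$. Apply \eqref{rev} with $b=0$.

(ii) It suffices to treat small $\epsilon$. By (i),
\[
\rho(y)=1+\Big(1-\frac{|y-z_j|}{\epsilon\sqrt N}\Big)_+
\]
is then a weight, and $\max_i\rho_i=2$. So \eqref{rev} gives
\[
\log M_b\ge\tfrac12(b+2)\log2-C_\epsilon\log(b+2).
\]
As $M_0\le C$, we can fix $b$, independently of $N$, so that $M_b\ge M_0+1$. Let $\mathcal I$ be the set of robots with $\rho_i>1$. Then
\[
\sum_{i\in\mathcal I}(1+P_i)\ge2^{-b}N .
\]
Lemma~\ref{le:det} and \eqref{basic} give $\sum_iD_i\le CN$. By Lemma~\ref{le:brace}(b), the robots having a force above $B(A)$ thus carry a total load of at most $CN/A$. Choose $A$ so that this is at most $2^{-b-1}N$. Then $(1+\Delta B(A))\,|\mathcal I|\ge2^{-b-1}N$.

(iii) Suppose that an open disk of radius $\varrho$, centered on the segment, contains no robot. Slide its center $y$ toward $z_j$ until some robot $i$ is about to enter it. Put $\mathbf n=(y-z_i)/\varrho$. Then $y\cdot\mathbf n\le0$, so $z_i\cdot\mathbf n\le-\varrho$. The neighbors of $i$ lie outside the disk, so $e_{ik}\cdot\mathbf n\ge-R/(2\varrho)$ on every link. Taking the component of \eqref{bal} along $\mathbf n$ yields
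\[
P_i\ge\frac{2c\varrho^2}{R(R^2+|z_i|^2)},\qquad
\sum_k\alpha_{ik}|e_{ik}\cdot\mathbf n|\le\frac{RP_i}\varrho .
\]
The second inequality gives $D_i\le2RP_i^2/\varrho$. Since $\|\nabla^2U(z_i)\|\le c/(R^2+|z_i|^2)$, the first shows that Lemma~\ref{le:brace}(a) applies once $\varrho\ge R\sqrt\Delta$. Hence $\Psi(P_i)\le CP_i^2/\varrho$.

If $P_i\le1$, then $P_i\le C/\varrho$, while the first inequality and (i) give $P_i\ge\varrho^2/(CN)$. If $P_i\ge1$, then $\varrho^3\le CP_i$, while $P_i\le CN$ by \eqref{basic}. In both cases $\varrho^3\le CN$.
\end{proof}

By \eqref{triv}, the order in (i) is optimal. Part (ii) excludes thin arms on the scale of the formation, and part (iii) excludes large cavities. We can now give a quantitative replacement for the area assumption of \cite{hu}.

\begin{corollary}\label{co}
In the setting of Theorem~\ref{th:main}, suppose that $|f(\omega)-f(\omega')|\ge\kappa|\omega-\omega'|$ whenever $|\omega-\omega'|\le d$, where $\kappa,d>0$. Let $N<(d/2C)^2$, with $C$ from part (i). Then, for almost every initial state,
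\[
\liminf_{t\to\infty}|x_i(t)-x_k(t)|>\kappa r\qquad\text{for all }i\ne k .
\]
\end{corollary}

\begin{proof}
Each $|\Omega_i-\Omega_k|$ converges to a number in $(r,d)$, and $x_i-f(\Omega_i)\to0$.
\end{proof}

\begin{remark}
The torus in \cite{hu} satisfies the hypothesis with $d=\pi$. Replacing $\alpha(s)$ by $\alpha(s/\lambda)$ and $U(z)$ by $\lambda U(z/\lambda)$ multiplies $r$, $R$ and $C$ by $\lambda$. Along this family, Corollary~\ref{co} admits teams of size proportional to $r^{-2}$. This is the order of the number of robots that fit on the torus at all.
\end{remark}

\begin{remark}
Under \eqref{log}, the limit satisfies $\sum_iz_i/(R^2+|z_i|^2)=0$. The target is thus a weighted mean of the robots' virtual coordinates, whereas in \cite{hu} it is their centroid. The attraction is also weak far from the target, and we claim no rate of convergence.
\end{remark}

\section{Comparison with Linear Attraction}

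\subsection{An Upper Bound for the Original CGVF}
Under \eqref{lin}, the mean load grows with the formation. The stiffness of the barrier at large forces then enters the bound.

\begin{theorem}\label{th:lin}
For the attraction \eqref{lin} and the barrier \eqref{ex}, every stable formation satisfies
\[
L(z)\le C\sqrt N\,\max\big\{(cN)^{1/4},(cN)^{-1/4}\big\},
\]
where $C$ depends only on $r$ and $R$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $r$ and $R$. By \eqref{triv}, we may assume that $N$ is large. Put
\[
\bar P=\max\{(cN)^{1/2},(cN)^{3/2}\},\qquad \ell=\sqrt{\bar P/c}\ \ge\sqrt N .
\]
The claim is $L(z)\le C\ell$. These choices give $\bar P^2/\ell^2=\Psi(\bar P)/N$. Define
\begin{gather*}
\rho_i=\max\{1,|z_i|/\ell\},\quad \tilde P_i=P_i/\bar P,\quad \tilde D_i=D_i/\Psi(\bar P),\\
M_b=\frac1N\sum_i(\rho_i^2+\tilde P_i)\rho_i^b .
\end{gather*}
Then $|F_i|\le\bar P\rho_i/\ell$, and $z_i\cdot F_i=\bar P\rho_i^2$ when $\rho_i>1$. Since $\Psi(st)\ge\Psi(s)\Psi(t)$, Lemma~\ref{le:brace}(a) gives
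\begin{equation}\label{br2}
\tilde D_i\ge\Psi(\tilde P_i)/C\qquad\text{whenever }\tilde P_i\ge2R\Delta/N .
\end{equation}

Lemma~\ref{le:det} with $a_{ik}=\alpha_{ik}$ yields
\[
\sum_i\tilde D_i\le\frac1N\Big(\sum_i\rho_i\Big)^2\le NM_0 .
\]
By \eqref{br2} and H\"older's inequality, $\sum_i\tilde P_i\le CN(1+M_0^{3/5})$. The identity $\sum_iz_i\cdot F_i=\sum_{i<k}\alpha_{ik}s_{ik}$ gives $\sum_i\rho_i^2\le N+R\sum_i\tilde P_i$. So $M_0\le C(1+M_0^{3/5})$, and hence $M_0\le C$.

Next we repeat the proof of \eqref{rec}, with $S=\sum_i\tilde P_i\rho_i^b$ and $T=\sum_i\rho_i^{b+2}$. The estimate \eqref{nb} holds with $\ell$ in place of $\sqrt N$. Multiplying \eqref{bal} by $\rho_i^bz_i$ gives \eqref{T}. Robots with $\tilde P_i\le1/(2C_1b)$ contribute at most $N+S/2$ to $S$, and all others satisfy $\tilde P_i\le Cb^2\tilde D_i$ by \eqref{br2}. This gives \eqref{S} for $\tilde D_i$. Finally, the same coefficients $a_{ik}$ as before satisfy
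\[
\sum_i|G_i|\le Cb\,(\bar P/\ell)\,NM_{b/2-1},
\]
which gives \eqref{D} for $\tilde D_i$. So \eqref{rec} holds, and iterating from $b=0$ gives $\max_i\rho_i\le C$.
\end{proof}

\subsection{Long Stable Formations}
Assume $R<\sqrt3\,r$. The ranges $r=0.4$ and $R=0.6$ used in \cite{hu} satisfy this condition. For integers $h\ge1$ and $m\ge10h^2$, let $\bar z$ consist of the points $r(a,j\sqrt3/2)$ with
\[
j\in\mathbb Z,\quad |j|\le h,\quad a\in\tfrac j2+\mathbb Z,\quad |a|\le m-\tfrac{|j|}2 .
\]
This is a strip of the triangular lattice with $N=(2h+1)(2m+1)-h(h+1)$ points. We call its pairs at distance $r$ \emph{edges}. The proof below uses the classical combination of a positive stress and infinitesimal rigidity \cite{rw}.

\begin{lemma}\label{le:strip}
There is $\delta=\delta(h,m,r,R)>0$ with the following property. If $\alpha\le chr/8$ on $[r+\delta,\infty)$, then under \eqref{lin} a nonempty open set of initial states satisfies $L(z(t))\ge rN/(7h)$ for all $t\ge0$.
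\end{lemma}

\begin{proof}
We first find edge weights $w_{ik}=w_{ki}\ge h/4$ with
\begin{equation}\label{stress}
\sum_kw_{ik}(\bar z_i-\bar z_k)=\bar z_i\qquad\text{for all }i .
\end{equation}
For this purpose take $r=1$. A point in row $j\ge1$ lies on two slanted lattice lines, and we let it give the charge $j/2$ to each. The exception is a point at the end of its row. It gives $j/2-h/4$ to the line along the boundary and $j/2+h/4$ to the other line. The weight of a slanted edge is the total charge given to its line by the points above it. Reflect these weights to the lower half of the strip.

A slanted boundary edge below row $j$ has weight $j(h-j+1)/4\ge h/4$. On every other slanted line, all charges are positive and the top one is at least $h/4$. All slanted weights are at most $h^2$.

These weights satisfy the vertical components of \eqref{stress}. The horizontal component still needed at abscissa $a$ is odd in $a$. It equals $a$ when $|a|<m-h$ and is within $h^2$ of $a$ otherwise. So it is positive for $a>0$ and is at least $h$ at the right end of each row. Give each horizontal edge the sum of these amounts over the points to its right. This weight is at least $h$, and \eqref{stress} holds.

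From here on, constants depend only on $h,m,r,R$. Let $z$ be a formation at a small distance $\eta$ from the set of rotations of $\bar z$ about the origin. After a rotation, $z=\bar z+u$, where $|u|=\eta$ and $u$ is orthogonal to the infinitesimal rotation. By \eqref{stress},
\[
|z|^2-|\bar z|^2=|u|^2+\sum_{\rm edges}w_{ik}\big(s_{ik}^2-r^2-|u_i-u_k|^2\big).
\]
For all $s>r$ we have $s^2-r^2\ge2r(s-r)$, and the hypothesis gives $W(s)\ge W(r+\delta)-\frac{chr}8(s-r)$. Let $E_0=\frac c2|\bar z|^2+\sum_{\rm edges}W(r+\delta)$. Then
\[
\frac{E(z)-E_0}c\ge\frac{\eta^2}2+\frac{hr}8\sum_{\rm edges}(s_{ik}-r)-C|u'|^2,
\]
where $u'$ is $u$ with its mean translation removed. The strip is a union of triangles joined along edges, so it is infinitesimally rigid. Since $s_{ik}>r$, it follows that $\sum_{\rm edges}(s_{ik}-r)\ge|u'|/C$ for small $\eta$. Fix $\eta\le r$ so small that this implies $E(z)\ge E_0+c\eta^2/2$.

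Because $R<\sqrt3\,r$, only edges interact in the dilated strip $(1+\delta/r)\bar z$. Its energy is therefore at most $E_0+Cc\delta$. For small $\delta$, the following open set is thus nonempty: the states with $V<E_0+c\eta^2/2$ whose formation is at distance less than $\eta$ from a rotation of $\bar z$. Solutions cannot leave it, since $V$ is nonincreasing. On it, $L(z)\ge r(m-1)\ge rN/(7h)$.
\end{proof}

\begin{theorem}\label{th:low}
Let $R<\sqrt3\,r$ and use the attraction \eqref{lin}.
\begin{enumerate}
\item[(i)] Let $\alpha$ satisfy Assumption~\ref{as:alpha}, and let $N=6m+1$ with $m\ge10$. For all sufficiently large gains, depending on $\alpha$ and $N$, a nonempty open set of initial states keeps radius at least $rN/7$ forever.
\item[(ii)] Fix any gain $c>0$ and any function $g(N)\to\infty$. There is a nonincreasing $\alpha$ satisfying Assumption~\ref{as:alpha} such that, for infinitely many $N$, a nonempty open set of initial states keeps radius at least $N/g(N)$ forever.
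\end{enumerate}
In both cases there are stable formations of at least the stated radius.
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{le:strip} with $h=1$.

For (ii), start with $h_0=0$ and $\delta_0=R-r$. For $j=1,2,\dots$, make three choices in turn. Take an integer $h_j>\max\{h_{j-1},1/\delta_{j-1}\}$. Take $m_j\ge10h_j^2$ so large that the strip has $N_j$ points with $g(N_j)\ge7h_j/r$. Take
\[
\delta_j=\min\{\delta(h_j,m_j,r,R),\ \delta_{j-1}/4\}.
\]
Let $\alpha=ch_jr/8$ on $[r+\delta_j,\,r+\delta_{j-1}/2]$ and $\alpha=0$ on $[R,\infty)$. Join consecutive constant pieces by monotone cubics with zero end slopes.

The constant piece with index $j$ contributes at least $ch_jr\delta_{j-1}/32\ge cr/32$ to $\int\alpha$. So Assumption~\ref{as:alpha} holds. Lemma~\ref{le:strip} applies for every $j$ and gives radius at least $rN_j/(7h_j)\ge N_j/g(N_j)$.

The last assertion follows from Lemma~\ref{le:conv}, since nonempty open sets have positive measure.
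\end{proof}

The barrier in Theorem~\ref{th:low}(ii) is also covered by Theorem~\ref{th:main}. For that barrier and those team sizes, changing only the attraction reduces the worst stable radius from nearly $N$ to order $\sqrt N$.

\section{Conclusion}
With inverse-distance attraction, the CGVF brings a team from almost every initial state to a formation whose radius has the optimal order $\sqrt N$. This needs no prescribed pattern and no knowledge of the team size, and it holds for every barrier satisfying Assumption~\ref{as:alpha}. Linear attraction does not have this property.

Some questions remain open. The barrier in Theorem~\ref{th:low}(ii) is built for the purpose. For the barrier \eqref{ex} with linear attraction at fixed gain, we know only that the worst stable radius lies between the orders $N^{1/2}$ and $N^{3/4}$. Our constants have not been optimized. Finally, Corollary~\ref{co} concerns the limiting motion and does not exclude physical collisions during the transient.

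\end{document}
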